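\documentclass[11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{dfn}{Definition}[section]
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\Err{\mathrm{Err}}

\begin{document}

\title{Optimal learning at every round\\ with Paired Online Aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bernstein Online Aggregation (BOA) reaches the fast rate $\log(M)/n$ in deviation once its iterates are averaged. Wintenberger asked whether the iterates themselves are optimal, and whether this extends to dependent data. We show that they are not optimal, and that neither are those of any procedure with a sublinear regret on the linearized loss. We then construct a procedure with the desired property, Paired Online Aggregation (POA). It has no tuning parameter and costs $O(M)$ operations per round. For bounded exp-concave losses, its regret is $O(\log M)$ on every sequence. In a mixing environment with dependence coefficient $\tau$, with probability $1-e^{-x}$ and simultaneously for all $n$, its $n$th iterate has an excess of risk $O(\tau(\log M+x)/n)$. This rate is optimal. It is attained without averaging, without knowing $\tau$, the range or the curvature of the loss, and without any $\log\log n$ term. A version with prior weights is optimal at every round for model selection and convex aggregation at once.
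\end{abstract}

\section{Introduction and main results}

Observations $Z_t=(X_t,Y_t)$, $t\ge1$, are revealed one at a time. We write $\mathcal D_t=(Z_1,\ldots,Z_t)$ and $\E_t=\E[\,\cdot\mid\mathcal D_t]$. An online learner is a sequence $f=(f_t)_{t\ge0}$, where $f_t$ is a function of the input, computed from $\mathcal D_t$, with values in a bounded convex set $\mathcal C\subset\R^d$. Its cumulative loss is
$$
\Err_n(f)=\sum_{t=1}^n\ell(Y_t,f_{t-1}(X_t)).
$$
Given $M\ge2$ online learners $f_1,\ldots,f_M$, an online aggregation procedure predicts with $\hat f_t=\sum_j\pi_{j,t}f_{j,t}$, where the probability vector $\pi_t$ is computed from $\mathcal D_t$. Problem (MS) is to compete with the best $f_j$, and Problem (C) with the best convex combination $f_\pi=\sum_j\pi_jf_j$, see \cite{nem,tsy}.

There are two notions of success for Problem (MS). For individual sequences, the regret $\Err_n(\hat f)-\min_j\Err_n(f_j)$ should remain of order $\log M$. In the iid setting, where the $Z_t$ have a common law $P$ and the learners are constant in time, the criterion is the risk $R(f)=\int\ell(y,f(x))\,dP(x,y)$. We apply it to the function that the procedure actually uses to predict.

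\begin{dfn}\label{def}
A procedure is optimal at every round if there is a constant $C$, depending only on the loss, such that in the iid setting, for all $n\ge1$ and $x>0$, with probability at least $1-e^{-x}$,
$$
R(\hat f_n)-\min_jR(f_j)\le C\,\frac{\log M+x}{n}.
$$
\end{dfn}

Each of the two goals can be reached separately. Exponential weights have the optimal regret \cite{vovk,hkw}. At a high temperature their last iterate is also optimal in expectation \cite{hrw1}, but they are suboptimal in deviation, with or without averaging \cite{aud,drz,lm13}. The batch procedures of \cite{aud,lm09,lr} are optimal in deviation, but come without a regret bound. Wintenberger \cite{win} obtained the first online algorithm, BOA, whose average $(n+1)^{-1}\sum_{t\le n}\hat f_t$ is optimal in deviation; see \cite{hzc} for exp-concave losses. There the regret bound and the risk bound concern two different sequences of predictors. The conversion of \cite{cut} plays the averages themselves, and its guarantee is a stochastic one. For mixing data, the fast rates of \cite{ad,alw} rely on convexity or margin conditions that a finite dictionary need not satisfy.

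In Section 4.3 of \cite{win}, Wintenberger suggested that the last iterate of BOA might be optimal too. He asked for a proof, and for an extension to dependent data in the spirit of \cite{mr}. The question matters because a forecaster who does not know whether the data are independent, mixing or arbitrary must still issue a single prediction.

For BOA the answer is negative (Theorem \ref{th:boa}). On iid data, its last iterate keeps a constant excess of risk with a probability that does not vanish. On mixing data even its average can be inconsistent. Decreasing learning rates do not restore optimality: no procedure with a sublinear regret on the linearized loss satisfies Definition \ref{def}.

Our main result is that another procedure, with the same cost, has the conjectured property. We use the following conditions.
\begin{description}
\item[(B)] $\ell(y,\cdot)$ is convex and $|\ell(y,u)-\ell(y,v)|\le B$ for all $y$ and all $u,v\in\mathcal C$.
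\item[(EC)] $\exp(-\alpha\ell(y,\cdot))$ is concave for all $y$. We put $\kappa=8/\alpha+4B$.
\item[(Mix)] There are a law $P$ and numbers $1=\phi_0\ge\phi_1\ge\cdots\ge0$ such that, almost surely,
$$
\sup_A|\P(Z_{t+k}\in A\mid\mathcal D_t)-P(A)|\le\phi_k,\quad t\ge0,\ k\ge1,
\qquad\text{and}\qquad \tau=\sum_{k\ge0}\sqrt{\phi_k}<\infty .
$$
\end{description}
Condition (B) is in force throughout. Subtracting a function of $y$, we may then assume that $\ell$ is bounded. The $C_b$-Lipschitz and $C_\ell$-strongly convex losses of \cite{win} satisfy (B) and (EC) with $\kappa$ of order $C_b^2/C_\ell$. Condition (Mix) holds with $\tau=1$ for iid data. It covers stationary $\varphi$-mixing sequences with summable $\sqrt{\varphi_k}$. It also covers functions of a uniformly ergodic Markov chain, started anywhere, with $\tau$ of the order of the mixing time. The risk $R$ is always computed under $P$.

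\begin{thm}\label{th:main}
There is an online aggregation procedure without any parameter, using $O(M)$ memory and $O(M)$ operations and loss evaluations per round, with the following properties under (B) and (EC).
\begin{enumerate}
\item For all online learners, all sequences of observations and all $n$,
$$
\Err_n(\hat f)-\min_j\Err_n(f_j)\le\frac{2\log(2M)}\alpha+2B .
$$
\item For constant learners, under (Mix), with probability at least $1-e^{-x}$,
$$
R(\hat f_n)-\min_jR(f_j)\le C\kappa\tau\,\frac{\log M+x}{n}\qquad\text{for all }n\ge1,
$$
where $C$ is a numerical constant.
\end{enumerate}
\end{thm}

The dependence of the second bound on $\tau$, $M$, $x$ and $n$ cannot be improved, even by a batch procedure that knows $\tau$ (Theorem \ref{th:low}). In comparison, the bound of \cite{win} for the adaptive version of BOA concerns the average, needs iid data and contains $\log\log n$ terms.

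To define the procedure, put
$$
\ell_{j,t}=\ell(Y_t,f_{j,t-1}(X_t)),\qquad
\ell_{ab,t}=\ell\Big(Y_t,\frac{f_{a,t-1}+f_{b,t-1}}2(X_t)\Big),\qquad
g_{ab,t}=\frac{\ell_{a,t}+\ell_{b,t}}2-\ell_{ab,t}.
$$
The Jensen gap $g_{ab,t}\ge0$ is a second order term. For the square loss it is a quarter of the squared difference of the two predictions. POA, described in Figure \ref{fig}, puts exponential weights on the ordered pairs of learners. Each pair is charged the mean of its two cumulative losses. The pairs that start with a recent leader are then credited with their recent Jensen gaps.

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.94\textwidth}
{\it Learning rates:} a constant $\eta_t=\eta$, or the adaptive choice \eqref{eq:eta}.\\
{\it Initialization:} $L_{j,0}=0$, $\pi_{j,0}=1/M$ and $\mu_{ab}=(1+M\mathbf 1_{a=b})/(2M^2)$.\\
{\it After each round $t\ge1$:}
\begin{enumerate}
\item Set $L_{j,t}=L_{j,t-1}+\ell_{j,t}$. If $t\in\{1,2,4,\ldots\}$, record a leader $p(t)\in\arg\min_jL_{j,t}$.
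\item If $a=p(m)$ for some power of two $m\in(t/4,t]$, take the smallest such $m$ and set $G_{ab,t}=\sum_{s=m+1}^tg_{ab,s}$ for all $b$. For the other $a$, set $G_{ab,t}=0$.
\item Define the scores and the weights by
$$
S_{ab,t}=\frac{L_{a,t}+L_{b,t}}2-G_{ab,t},\qquad
W_{ab,t}=\frac{\mu_{ab}e^{-\eta_tS_{ab,t}}}{\sum_{c,d}\mu_{cd}e^{-\eta_tS_{cd,t}}},
$$
and put $\pi_{j,t}=\frac12\sum_b(W_{jb,t}+W_{bj,t})$.
\end{enumerate}
\end{minipage}}
\caption{The POA procedure}\label{fig}
\end{figure}

The $M^2$ weights are never stored. Outside its diagonal and at most two rows, the matrix $W_t$ is proportional to $vv^\top$, where $v_j=e^{-\eta_tL_{j,t}/2}$. Its normalization and its marginals therefore cost $O(M)$ operations.

Two observations explain the result. First, withholding or withdrawing a credit only raises a score, and the diagonal pairs have no credit to lose. So the leader can be changed at no cost in regret, whereas a restart would cost $\log M$ each time. Second, the empirical comparison of a learner with the leader is noisy only if their Jensen gap is large. In that case their pair earns a large credit, which pushes the smallest score below the learner's cumulative loss by more than the noise. Hence every pair with a nearly minimal score has a midpoint of small risk, and it does not matter how the weight moves among those pairs.

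Moving from an empirical minimizer towards another element of the dictionary is the idea of Audibert's star algorithm \cite{aud}, see also \cite{drz,lrs}. Midpoints were used in \cite{krv,sb,hzc}. Our learning rates follow AdaHedge \cite{ada}. The new ingredient is the system of revocable credits, which places a star-type estimator inside a single exponential weights recursion.

Section \ref{sec:pre} contains the probabilistic tools. Section \ref{sec:reg} proves the regret bounds. Section \ref{sec:sto} proves the risk bounds and their optimality, treats prior weights and Problem (C), and ends with the negative results. We have not optimized the numerical constants.

\section{Preliminaries}\label{sec:pre}

\subsection{A Bernstein inequality for mixing environments}

Bernstein inequalities for $\varphi$-mixing sequences are classical \cite{sam}. We need one that is uniform in time and linear in $\tau$. We derive it from a multiplicative form of Gordin's martingale approximation \cite{gor}.

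\begin{lemma}\label{le:mart}
Let $(h_t)_{t\ge1}$ be adapted, with $|\E_t[h_{t+k}]|\le b\phi_k$ for all $t,k\ge0$ such that $t+k\ge1$. Put $V_t=|h_t|\sum_{k\ge0}|\E_t[h_{t+k}]|$. If $0<\lambda\le1/(4b\tau)$, then with probability at least $1-4e^{-x}$,
$$
\Big|\sum_{t=1}^nh_t\Big|\le2\lambda\sum_{t=1}^nV_t+\frac x\lambda\qquad\text{for all }n\ge1 .
$$
\end{lemma}

\begin{proof}
Let $H_t=\sum_{k\ge1}\E_t[h_{t+k}]$. Then $\E_{t-1}[h_t+H_t]=H_{t-1}$ and $\lambda(|h_t|+|H_t|)\le1/4$. For $|u|+|v|\le1/4$,
$$
\log\frac{1+u+v}{1+v}=\int_0^1\frac{u\,ds}{1+v+su}\ge u-2|u|(|u|+|v|).
$$
Hence $(1+\lambda H_t)\exp(\lambda h_t-2\lambda^2V_t)\le1+\lambda(h_t+H_t)$. It follows that
$$
(1+\lambda H_n)\exp\Big(\sum_{t=1}^n(\lambda h_t-2\lambda^2V_t)\Big),\qquad n\ge0,
$$
is a nonnegative supermartingale. Its first factor lies in $[3/4,5/4]$. By Ville's inequality, the exponent ever exceeds $x$ with probability at most $(5/3)e^{-x}$. The same argument applies to $-h$.
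\end{proof}

\begin{lemma}\label{le:bern}
Assume (Mix). Let $u$ be a measurable function, $Pu=\int u\,dP$ and $\Sigma_n=\sum_{t\le n}(u(Z_t)-Pu)$. Let $\kappa\ge4B$.
\begin{enumerate}
\item If $0\le u\le B$, then with probability at least $1-4e^{-x}$, $|\Sigma_n|\le nPu/24+66\kappa\tau x$ for all $n$.
\item If $|u|\le B$, then with probability at least $1-8e^{-x}$, $|\Sigma_n|\le nPu^2/(24\kappa)+241\kappa\tau x$ for all $n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider first an adapted sequence $q_t\in[0,c]$ and a number $\bar q\in[0,c]$ such that $|\E_t[q_{t+k}]-\bar q|\le c\phi_k$. For $h_t=q_t-\bar q$ we have $V_t\le c\tau|h_t|\le c\tau(h_t+2\bar q)$. Apply Lemma \ref{le:mart} with $\lambda=\varepsilon/(8c\tau)$, $0<\varepsilon\le1$, and solve the resulting inequality. With probability at least $1-4e^{-x}$,
\begin{equation}\label{eq:pos}
\Big|\sum_{t=1}^n(q_t-\bar q)\Big|\le\varepsilon n\bar q+\frac{11c\tau x}\varepsilon\qquad\text{for all }n .
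\end{equation}
The first assertion is the case $c=B$, $\varepsilon=1/24$.

For the second one, let $h_t=u(Z_t)-Pu$, $b=2B$ and $\sigma^2=P(u-Pu)^2\le Pu^2$. Let $Q$ be the law of $Z_{t+k}$ given $\mathcal D_t$. The Cauchy--Schwarz inequality for the measure $|Q-P|\le Q+P$, whose mass is at most $2\phi_k$, gives
$$
|\E_t[h_{t+k}]|^2\le2\phi_k\big(\E_t[h_{t+k}^2]+\sigma^2\big).
$$
Therefore
$$
V_t\le\tau(2q_t+\sigma^2),\qquad\text{where}\qquad q_t=\frac1{2\tau}\sum_{k\ge0}\sqrt{\phi_k}\,\big(h_t^2+\E_t[h_{t+k}^2]\big).
$$
Since $(\phi_k)$ is nonincreasing, \eqref{eq:pos} applies to this sequence with $c=b^2$, $\bar q=\sigma^2$ and $\varepsilon=1$. It yields $\sum_{t\le n}V_t\le\tau(5n\sigma^2+22b^2\tau x)$. We conclude with Lemma \ref{le:mart} for $\lambda=1/(240\kappa\tau)$, using $b\le\kappa/2$.
\end{proof}

\subsection{Jensen gaps and Gibbs measures}

\begin{lemma}\label{le:gap}
We have $0\le g_{ab,t}\le B$. Under (EC), $(\ell_{a,t}-\ell_{b,t})^2\le\kappa\,g_{ab,t}$.
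\end{lemma}

\begin{proof}
The first claim follows from (B). Let $z=\alpha|\ell_{a,t}-\ell_{b,t}|/2\le\alpha B/2$. Condition (EC) at the midpoint reads $\alpha g_{ab,t}\ge\log\cosh z$. Since $\tanh s\ge s/(1+s)$ for $s\ge0$, we have $\log\cosh z\ge z^2/(2+2z)$, which gives the second claim.
\end{proof}

Put $S_{ab,0}=0$, $W_0=\mu$ and
$$
\Phi_t(\eta)=-\frac1\eta\log\sum_{a,b}\mu_{ab}e^{-\eta S_{ab,t}},\qquad S_t^*=\min_{a,b}S_{ab,t}.
$$
By the variational formula for the relative entropy $\mathcal K$, $\Phi_t(\eta)$ is the minimum of $\sum W_{ab}S_{ab,t}+\mathcal K(W,\mu)/\eta$ over probabilities $W$, attained at the Gibbs measure. So $\Phi_t$ is nonincreasing in $\eta$. Moreover, as $S_{jj,t}=L_{j,t}$, $\mu_{jj}\ge1/(2M)$ and $\mu_{ab}\ge1/(2M^2)$,
\begin{equation}\label{eq:gibbs}
\Phi_t(\eta)\le L_{j,t}+\frac{\log(2M)}\eta,\qquad
\sum_{a,b}W_{ab,t}(S_{ab,t}-S_t^*)\le\frac{\log(2M^2)}{\eta_t}.
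\end{equation}
We allow $\eta=\infty$ by taking limits. Then $\Phi_t(\infty)=S^*_t$, and $W_t$ is $\mu$ conditioned on the minimizers of the score.

\section{Regret bounds for the POA procedure}\label{sec:reg}

\subsection{A constant learning rate}

In this section the observations and the online learners are arbitrary.

\begin{thm}\label{th:reg}
Under (EC), POA with a constant rate $\eta\le\alpha$ satisfies, for all $n$,
$$
\Err_n(\hat f)\le\min_j\Err_n(f_j)+\frac{\log(2M)}\eta .
$$
\end{thm}

\begin{proof}
We claim that $G_{ab,t}\le G_{ab,t-1}+g_{ab,t}$. This is clear if $G_{ab,t}=0$. Otherwise the sum defining $G_{ab,t}$ starts after some $m\in(t/4,t-1]$. This $m$ was also available at time $t-1$, and the gaps are nonnegative, so the claim holds. It means that
$$
S_{ab,t}\ge S_{ab,t-1}+\ell_{ab,t}.
$$
Write $\hat\ell_t=\ell(Y_t,\hat f_{t-1}(X_t))$. For any learning rates we deduce
\begin{equation}\label{eq:step}
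\hat\ell_t-\Phi_t(\eta_{t-1})+\Phi_{t-1}(\eta_{t-1})\le\frac1{\eta_{t-1}}\log\sum_{a,b}W_{ab,t-1}\,e^{\eta_{t-1}(\hat\ell_t-\ell_{ab,t})}.
\end{equation}
The function $\hat f_{t-1}$ is the mean of the midpoints under $W_{t-1}$. Thus, by (EC), the right-hand side is nonpositive when $\eta_{t-1}\le\alpha$. It remains to sum over $t$ and to use \eqref{eq:gibbs}.
\end{proof}

\subsection{Adaptive learning rates}

The parameter-free version of POA starts from $\Delta_0=0$, $\eta_0=\infty$, and uses
\begin{equation}\label{eq:eta}
\Delta_t=\max\big\{\Delta_{t-1},\ \Err_t(\hat f)-\Phi_t(\eta_{t-1})\big\},\qquad\eta_t=\frac{\log(2M)}{\Delta_t}.
\end{equation}
The scores do not depend on the learning rates, and $\Phi_t$ is evaluated in $O(M)$ operations.

\begin{thm}\label{th:ada}
Adaptive POA satisfies $\Err_n(\hat f)\le\min_j\Err_n(f_j)+2\Delta_n$, where
$$
\Delta_n\le B\sqrt{n\Big(1+\frac{\log(2M)}4\Big)}\qquad\text{and, under (EC),}\qquad\Delta_n\le\frac{\log(2M)}\alpha+B .
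$$
\end{thm}

\begin{proof}
Since $\eta_t\le\eta_{t-1}$, we have $\Err_t(\hat f)-\Phi_t(\eta_t)\le\Delta_t$ for all $t$. Together with \eqref{eq:gibbs}, this gives the regret bound. It also shows that $\Delta_t-\Delta_{t-1}$ is at most the positive part of the left-hand side of \eqref{eq:step}.

That quantity is at most $B$, also for an infinite rate, because every score increases by at least $\hat\ell_t-B$. It is at most $\eta_{t-1}B^2/8$, by convexity and Hoeffding's lemma. Hence $\Delta_t^2-\Delta_{t-1}^2\le B^2\log(2M)/4+B^2$. Under (EC), it vanishes as soon as $\Delta_{t-1}\ge\log(2M)/\alpha$.
\end{proof}

This proves the first part of Theorem \ref{th:main}. It also shows that, under (EC), $1/\eta_n\le\kappa/4$ on every sequence.

\section{Optimality at every round in a stochastic environment}\label{sec:sto}

\subsection{A conversion without averaging}

From now on, the learners are constant in time in every statement about risks. For a law $P$, put
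$$
R_a=R(f_a),\qquad R_{ab}=R\Big(\frac{f_a+f_b}2\Big),\qquad\bar g_{ab}=\frac{R_a+R_b}2-R_{ab}\ge0 .
$$
The next theorem is deterministic: it holds for every sequence and every $P$. In view of Section \ref{sec:prior}, we allow initial penalties $L_{a,0}=k_a\ge0$ in Figure \ref{fig}. They vanish for the procedures considered so far.

\begin{thm}\label{th:conv}
Let $n\ge2$, let $m$ be the power of two in $(n/4,n/2]$, and let $\xi\ge0$. Assume that for all $a,b$ and for $s\in\{m,n\}$,
\begin{equation}\label{eq:noise}
\Big|\sum_{t=1}^s(\ell_{a,t}-\ell_{b,t})-s(R_a-R_b)\Big|\le e_{ab},\qquad
\Big|\sum_{t=1}^sg_{ab,t}-s\bar g_{ab}\Big|\le e_{ab},
\end{equation}
where $e_{ab}=(n\bar g_{ab}+k_a+k_b)/24+\xi$. Then for all $a,b,j$,
\begin{equation}\label{eq:conv}
n(R_{ab}-R_j)\le\frac76\Big(S_{ab,n}-S_n^*-\frac{k_a+k_b}5\Big)+\frac43k_j+7\xi .
\end{equation}
\end{thm}

\begin{proof}
We drop the time index $n$. Let $p=p(m)$, $e_a=e_{pa}$ and $u_a=L_a-S^*$. Note that $u_a\ge0$, because $L_a=S_{aa}$.

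We first show that $u_a$ dominates the noise $e_a$. As $p$ was a leader at time $m$,
$$
0\le L_{a,m}-L_{p,m}\le k_a-k_p+m(R_a-R_p)+e_a .
$$
Since $2\le n/m<4$, we get $n(R_a-R_p)\ge2k_p-4k_a-4e_a$. By \eqref{eq:noise} at time $n$,
$$
L_a-L_p\ge k_p-3k_a-5e_a .
$$
The pair $(p,a)$ has been credited since time $m\le n/2$, so $G_{pa}\ge n\bar g_{pa}/2-2e_a$. Consequently
\begin{align*}
u_a\ge L_a-S_{pa}=\frac{L_a-L_p}2+G_{pa}
&\ge\frac{n\bar g_{pa}+k_p+k_a}2-2k_a-\frac92e_a\\
&=12(e_a-\xi)-2k_a-\frac92e_a .
\end{align*}
In particular,
\begin{equation}\label{eq:dom}
6e_a\le u_a+2k_a+12\xi\qquad\text{for every }a .
\end{equation}

Next we compare $a$ with $j$ through $p$. By \eqref{eq:noise}, \eqref{eq:dom} and $u_j\ge0$,
\begin{equation}\label{eq:single}
n(R_a-R_j)\le u_a-u_j-k_a+k_j+e_a+e_j\le\frac76u_a-\frac23k_a+\frac43k_j+4\xi .
\end{equation}

Finally, take any pair $(a,b)$. We have $(u_a+u_b)/2=S_{ab}-S^*+G_{ab}$. No credit is older than $m>n/4$, so
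$$
G_{ab}\le\frac34n\bar g_{ab}+2e_{ab}=\frac56n\bar g_{ab}+\frac{k_a+k_b}{12}+2\xi .
$$
Average \eqref{eq:single} over $a$ and $b$ and subtract $n\bar g_{ab}$. This gives
$$
n(R_{ab}-R_j)\le\frac76(S_{ab}-S^*)-\frac{n\bar g_{ab}}{36}-\frac{17}{72}(k_a+k_b)+\frac43k_j+\frac{19}3\xi,
$$
which implies \eqref{eq:conv} because $17/72\ge7/30$.
\end{proof}

By convexity, $R(\hat f_n)\le\sum W_{ab,n}R_{ab}$. Without penalties, \eqref{eq:conv} and \eqref{eq:gibbs} thus give
\begin{equation}\label{eq:last}
R(\hat f_n)-\min_jR_j\le\frac1n\Big(\frac{7\log(2M^2)}{6\eta_n}+7\xi\Big).
\end{equation}
This bound requires no upper bound on $\eta_n$. That is why the procedure does not need to know the strength of the dependence.

\subsection{Optimal learning for Problem (MS)}

The next statement completes the proof of Theorem \ref{th:main}.

\begin{thm}\label{th:opt}
Assume (EC) and (Mix). Run POA with the adaptive rates or with $\eta=\alpha$. With probability at least $1-e^{-x}$,
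$$
R(\hat f_n)-\min_jR_j\le1700\,\kappa\tau\,\frac{\log(12M^2)+x}n\qquad\text{for all }n\ge1 .
$$
Without (EC), for each $n$, the excess of risk of adaptive POA is at most $CB\sqrt{\tau(\log M+x)/n}$ with probability at least $1-e^{-x}$, where $C$ is a numerical constant.
\end{thm}

\begin{proof}
The excess of risk never exceeds $B$, so we may take $n\ge2$. Let $x'=x+\log(12M^2)$. For each pair, apply the first part of Lemma \ref{le:bern} to its Jensen gap and the second part to its difference of losses, both at level $x'$. By Lemma \ref{le:gap}, the second moment of this difference is at most $\kappa\bar g_{ab}$. By a union bound, with probability at least $1-e^{-x}$, condition \eqref{eq:noise} holds for all $n$ with $\xi=241\kappa\tau x'$. We conclude with \eqref{eq:last} and $1/\eta_n\le\kappa/4$.

For the last assertion we may assume $16\tau x'\le n$. Use Lemma \ref{le:mart} directly, with $b=2B$, $V_t\le b^2\tau$ and $\lambda=b^{-1}\sqrt{x'/(\tau n)}$. It gives \eqref{eq:noise} with $\xi=6B\sqrt{\tau nx'}$. Since $\log(2M^2)/\eta_n\le2\Delta_n$, the result follows from \eqref{eq:last} and Theorem \ref{th:ada}.
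\end{proof}

For iid data, $R(\hat f_n)$ is the predictive risk $\E_n[\ell(Y_{n+1},\hat f_n(X_{n+1}))]$ considered in \cite{win}. Under (Mix), the same bound holds for the excess of predictive risk $k$ steps ahead, up to the term $2B\phi_k$. We record three further consequences of the proof.

\paragraph{Corrupted observations.} Replacing $K$ observations arbitrarily changes each sum in \eqref{eq:noise} by at most $2BK$. The bound on the last iterate then increases by at most $14BK/n$, even if the $K$ most recent observations are the corrupted ones.

\paragraph{Exponential decay for a fixed law.} Let $\gamma$ be the smallest positive value of $R_{ab}-\min_jR_j$; if there is none, the excess of risk is never positive. Choose $x$ in the proof so that $14\xi=n\gamma$. By \eqref{eq:conv}, the pairs with a positive excess then satisfy $S_{ab,n}-S_n^*\ge3n\gamma/7$, so their total weight is at most $2M^2e^{-n\gamma/\kappa}$. Hence
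$$
\E\big[(R(\hat f_n)-\min_jR_j)_+\big]\le14BM^2\exp\Big(-\frac{n\gamma}{3400\,\kappa\tau}\Big),
$$
a bound that is trivial when this $x$ is not positive. In the iid batch setting, the coexistence of the minimax rate with an exponential rate was proved for $Q$-aggregation in \cite{hrw2}.

\paragraph{Mixable losses.} Let $\ell$ be $\alpha$-mixable \cite{vovk}, with differences bounded by $B$. Take $\eta=\alpha$, define $\ell_{ab,t}$ by $e^{-\alpha\ell_{ab,t}}=(e^{-\alpha\ell_{a,t}}+e^{-\alpha\ell_{b,t}})/2$, and let $R_{ab}$ be its mean under $P$. Predict by applying Vovk's substitution function to $\pi_t$. Then $e^{-\alpha\hat\ell_t}\ge\sum W_{ab,t-1}e^{-\alpha\ell_{ab,t}}$ for every outcome, which is all that the proofs for $\eta=\alpha$ use. So the fast rate at every round is compatible with the regret $\log(2M)/\alpha$, whose leading constant is the optimal one of \cite{hkw}.

\medskip
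We now check that the factor $\tau$ is necessary.

\begin{thm}\label{th:low}
Consider the square loss on $[-1,1]$. There is a numerical constant $c>0$ such that for all $M\ge2$, $n\ge1$, $\tau\ge2$ and $x\ge3$, some dictionary has the following property. For every estimator $\hat f$ based on $\mathcal D_n$, there is a stationary Markov chain satisfying (Mix), with coefficient at most $\tau$, for which
$$
\P\Big(R(\hat f)-\min_jR_j\ge c\min\Big\{1,\tau\frac{\log M+x}n\Big\}\Big)\ge e^{-x}.
$$
\end{thm}

\begin{proof}
Let $\nu$ give mass $q$ to each of the points $1,\ldots,r$, with $rq\le1/2$, and the remaining mass to $0$. Start $(X_t)$ from $\nu$. At each step, redraw it from $\nu$ with probability $\rho=2/\tau$, and otherwise leave it unchanged. Then (Mix) holds with $\phi_k=(1-\rho)^k$, and $\sum_k\sqrt{\phi_k}\le\tau$. For $\sigma\in\{-1,1\}^r$, let $f_\sigma(i)=\sigma_i$ and $f_\sigma(0)=0$. These $2^r\le M$ functions form the dictionary, with repetitions if needed. Draw $\sigma$ uniformly and set $Y_t=f_\sigma(X_t)$.

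Say that $i$ is missed if $\sigma_i\hat f(i)\le0$. Each missed point adds at least $q$ to the excess of risk. If $i$ has not been visited, its sign is independent of the data. So $i$ is missed with probability at least
$$
\tfrac12(1-q)(1-\rho q)^{n-1}\ge4^{-1-\rho qn}.
$$
For $r=1$ and $q=\min\{1/2,x/(3\rho n)\}$, this is at least $e^{-x}$. For $r=\lfloor\log_2M\rfloor$ and $q=\min\{1/(2r),1/(2\rho n)\}$, it is at least $1/8$. In the latter case at least $r/16$ points are missed with probability at least $1/16\ge e^{-x}$. Keep the construction that gives the larger excess, and fix the worst $\sigma$.
\end{proof}

\subsection{Prior weights and Problem (C)}\label{sec:prior}

Let the dictionary be finite or countable, with a prior $(\pi_j^0)$ of full support. Run Figure \ref{fig} with a constant rate $\eta$, with $\mu_{ab}=1$, and with the initial penalties $L_{j,0}=k_j=5\eta^{-1}\log(1/\pi_j^0)$. The initial weights are given by Step 3 with $G=0$. The series converge and the minima are attained, because the loss is bounded and $\sum_je^{-\eta k_j/2}\le1$.

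\begin{thm}\label{th:prior}
Assume (EC). If $\eta\le\alpha$, then on every sequence, for all $j$ and $n$,
$$
\Err_n(\hat f)\le\Err_n(f_j)+\frac{5\log(1/\pi_j^0)}\eta .
$$
If (Mix) holds and $\eta\le1/(1200\kappa\tau)$, then with probability at least $1-e^{-x}$, for all $j$ and $n$,
$$
R(\hat f_n)\le R_j+\frac{7\log(1/\pi_j^0)+2(x+3)}{\eta n}.
$$
\end{thm}

\begin{proof}
The regret bound is proved as in Theorem \ref{th:reg}, now using $\Phi_0\ge0$ and $\Phi_n\le L_{j,n}$.

For the risk we may take $n\ge2$. Apply Lemma \ref{le:bern} to the pair $(a,b)$ at level $x+\log(12/(\pi_a^0\pi_b^0))$. The condition on $\eta$ ensures $241\kappa\tau\log(1/\pi_a^0)\le k_a/24$. So, with probability at least $1-e^{-x}$, \eqref{eq:noise} holds for all $n$ with $\xi=241\kappa\tau(x+3)$. Let $T_{ab}$ be the term in parentheses in \eqref{eq:conv}. Since $W_{ab,n}\le e^{-\eta(S_{ab,n}-S_n^*)}$, we have $W_{ab,n}e^{\eta T_{ab}}\le\pi_a^0\pi_b^0$. Bound $T_{ab}$ by $(e^{\eta T_{ab}}-1)/\eta$ and integrate \eqref{eq:conv} with respect to $W_n$. We obtain $n(R(\hat f_n)-R_j)\le4k_j/3+7\xi$, which proves the claim.
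\end{proof}

For the square loss on $[-1,1]$, apply this to all averages $s^{-1}(f_{j_1}+\cdots+f_{j_s})$, $s\ge1$, with prior weights $(2M)^{-s}$. By Maurey's sampling argument \cite{nem}, any $f_\pi$ is matched by such an average up to $1/s$ in risk, and by one up to $n/s$ in cumulative loss. Take $\eta=1/(1200\kappa\tau)$ and optimize in $s$. The resulting procedure has a regret $O(\sqrt{\tau n\log M})$ against the convex hull, and with probability at least $1-e^{-x}$ all its iterates satisfy
$$
R(\hat f_n)\le\min\Big\{\min_jR_j+\frac{C\tau\log M}n,\ \inf_\pi R(f_\pi)+C\sqrt{\frac{\tau\log M}n}\Big\}+\frac{C\tau x}n .
$$
In the iid setting these are the two rates required in \cite{win}, now without averaging. Unlike the procedure of Theorem \ref{th:main}, this one needs an upper bound on $\kappa\tau$ and is not computationally efficient. We do not know whether both rates and both regret bounds can be obtained at the cost $O(M)$ per round.

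\subsection{The iterates of BOA are not optimal}

Take the square loss on $[-1,1]$, inputs in $\{0,1\}$, and the two learners $f_1(x)=x$, $f_2(x)=-x$. An aggregate has the form $\hat f_t(x)=a_tx$ with $a_t=\pi_{1,t}-\pi_{2,t}$. The linearized excess losses are
$$
r_{j,t}=2(\hat f_{t-1}(X_t)-Y_t)(f_j(X_t)-\hat f_{t-1}(X_t)).
$$
Starting from uniform weights, BOA sets $\pi_{j,t}\propto\pi_{j,t-1}\exp(-\eta r_{j,t}-\eta^2r_{j,t}^2)$. The range $\eta\le1/16$ contains all the rates for which \cite{win} states the fast bound. Let $P_0$ be the law under which $X=1$ and $Y=\pm1$, with $P_0(Y=1)=1/4$. Under $P_0$, the excess of risk of $x\mapsto ax$ is $a(a+1)$. It is at least $3/4$ when $a\ge1/2$.

\begin{thm}\label{th:boa}
Let $0<\eta\le1/16$.
\begin{enumerate}
\item For iid data with law $P_0$, BOA satisfies $\liminf_n\P(R(\hat f_n)-\min_jR_j\ge3/4)>0$.
\item In some stationary environment satisfying (Mix), the averages $\bar f_n$ of the iterates of BOA satisfy $\liminf_nR(\bar f_n)-\min_jR_j\ge1/25$ almost surely.
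\item Consider any procedure such that $-\sum_{s\le t}r_{j,s}\le\rho$ for $j=1,2$, all $t\le2n$ and all sequences. If $N=\lfloor16\rho\rfloor+1\le n$, then for iid data with law $P_0$ and some $t\in[n,2n]$,
$$
\P\big(R(\hat f_t)-\min_jR_j\ge3/4\big)\ge\frac{4^{-N}}{2N}.
$$
\end{enumerate}
\end{thm}

\begin{proof}
For BOA, let $w_t=\pi_{2,t}/\pi_{1,t}=(1-a_t)/(1+a_t)$, so that $a_t\ge1/2$ means $w_t\le1/3$. The weights do not move when $X_t=0$. When $X_t=1$, with $a=a_{t-1}$,
$$
\log(w_t/w_{t-1})=4\eta(a-Y_t)\big[1-4\eta a(a-Y_t)\big],
$$
and the bracket lies in $[1/2,3/2]$. For $Y_t=1$ the increment is at most $-2\eta(1-a)$. For $Y_t=-1$ it is at most $12\eta/(1+w_{t-1})\le\log(1+1/w_{t-1})$. Therefore
\begin{equation}\label{eq:w}
w_t\le\max\{e^{-\eta}w_{t-1},1/3\}\quad\text{if }Y_t=1,\qquad w_t\le w_{t-1}+1\quad\text{if }Y_t=-1 .
\end{equation}

1. Under $P_0$, \eqref{eq:w} gives $\E[w_t]\le(1-1/K)\E[w_{t-1}]+1$, with $K=4/(1-e^{-\eta})$. So $\E[w_t]\le K$ and $\P(w_t\le2K)\ge1/2$ for all $t$. On that event, a run of $N=\lceil\eta^{-1}\log(6K)\rceil$ labels equal to $1$ brings $w$ down to $1/3$. Hence $\P(a_n\ge1/2)\ge4^{-N}/2$ for all $n\ge N$.

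2. Choose $N$ with $e^{-\eta N}(1+3N)\le1/3$. Let the environment cycle through three phases: $N$ observations $(1,1)$, a geometric number of observations $(0,0)$ with mean $36N$, and $3N$ observations $(1,-1)$. This is a function of a finite irreducible aperiodic Markov chain, which we start from its invariant law. Thus (Mix) holds, and the excess of risk of $x\mapsto ax$ is $a(a+1)/10$. By \eqref{eq:w} and induction, $w\le1+3N$ at the start of each cycle, and $w\le1/3$ throughout its second phase. That phase takes up a fraction $9/10$ of the time. By the ergodic theorem, the average of the $a_t$ has a limit inferior at least $0.45-0.1=0.35$, and $0.35\times1.35/10\ge1/25$.

3. Let $\Lambda_{j,t}=-\sum_{s\le t}r_{j,s}$. Under $P_0$,
$$
\E\Big[\frac14\Lambda_{1,n}+\frac34\Lambda_{2,n}\Big]=2\sum_{s=0}^{n-1}\E\big[(a_s+1/2)^2\big]\ge0 .
$$
So the nonnegative variable $\rho-\Lambda_{1,n}$ has mean at most $4\rho$, and $\P(\Lambda_{1,n}\ge-7\rho)\ge1/2$. Independently, the next $N$ labels all equal $1$ with probability $4^{-N}$. When both events occur,
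$$
2\sum_{t=n}^{n+N-1}(1-a_t)^2=\Lambda_{1,n+N}-\Lambda_{1,n}\le8\rho<N/2 .
$$
One of these $N$ coefficients then exceeds $1/2$, and a union bound ends the proof.
\end{proof}

Definition \ref{def} requires the probability in the third assertion to be exponentially small in $n$. It is therefore violated as soon as $\rho=o(n)$. This covers adaptive BOA, Adapt-ML-Prod \cite{gsv} and Squint \cite{kve} when they are run on the linearized loss. Their adaptive second order bounds on that loss cannot be kept by any procedure that is optimal at every round. Theorems \ref{th:main} and \ref{th:prior} show that the optimal order of regret on the loss itself can be.

\begin{thebibliography}{99}\small
\bibitem{ad} A. Agarwal and J. Duchi, The generalization ability of online algorithms for dependent data, \emph{IEEE Trans. Inform. Theory} 59, 2013.
\bibitem{alw} P. Alquier, X. Li and O. Wintenberger, Prediction of time series by statistical learning: general losses and fast rates, \emph{Dependence Modeling} 1, 2013.
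\bibitem{aud} J.-Y. Audibert, Progressive mixture rules are deviation suboptimal, \emph{NIPS}, 2007.
\bibitem{cut} A. Cutkosky, Anytime online-to-batch, optimism and acceleration, \emph{ICML}, 2019.
\bibitem{drz} D. Dai, P. Rigollet and T. Zhang, Deviation optimal learning using greedy $Q$-aggregation, \emph{Ann. Statist.} 40, 2012.
\bibitem{gsv} P. Gaillard, G. Stoltz and T. van Erven, A second-order bound with excess losses, \emph{COLT}, 2014.
\bibitem{gor} M. I. Gordin, The central limit theorem for stationary processes, \emph{Dokl. Akad. Nauk SSSR} 188, 1969.
\bibitem{hkw} D. Haussler, J. Kivinen and M. Warmuth, Sequential prediction of individual sequences under general loss functions, \emph{IEEE Trans. Inform. Theory} 44, 1998.
\bibitem{hzc} D. van der Hoeven, N. Zhivotovskiy and N. Cesa-Bianchi, High-probability risk bounds via sequential predictors, arXiv:2308.07588, 2023.
\bibitem{hrw1} M. M. H{\o}gsgaard, P. Rebeschini and T. Wegel, Aggregation with exponential weights is optimal in expectation, arXiv:2607.02247, 2026.
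\bibitem{hrw2} M. M. H{\o}gsgaard, P. Rebeschini and T. Wegel, Reconciling universal and uniform learning with $Q$-aggregation, arXiv:2609.05041, 2026.
\bibitem{krv} V. Kanade, P. Rebeschini and T. Va\v{s}kevi\v{c}ius, Exponential tail local Rademacher complexity risk bounds without the Bernstein condition, \emph{J. Mach. Learn. Res.} 25, 2024.
\bibitem{kve} W. Koolen and T. van Erven, Second-order quantile methods for experts and combinatorial games, \emph{COLT}, 2015.
\bibitem{lm09} G. Lecu\'e and S. Mendelson, Aggregation via empirical risk minimization, \emph{Probab. Theory Related Fields} 145, 2009.
\bibitem{lm13} G. Lecu\'e and S. Mendelson, On the optimality of the aggregate with exponential weights for low temperatures, \emph{Bernoulli} 19, 2013.
\bibitem{lr} G. Lecu\'e and P. Rigollet, Optimal learning with $Q$-aggregation, \emph{Ann. Statist.} 42, 2014.
\bibitem{lrs} T. Liang, A. Rakhlin and K. Sridharan, Learning with square loss: localization through offset Rademacher complexity, \emph{COLT}, 2015.
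\bibitem{mr} M. Mohri and A. Rostamizadeh, Stability bounds for stationary $\varphi$-mixing and $\beta$-mixing processes, \emph{J. Mach. Learn. Res.} 11, 2010.
\bibitem{nem} A. Nemirovski, Topics in non-parametric statistics, \emph{Lecture Notes in Math.} 1738, Springer, 2000.
\bibitem{ada} S. de Rooij, T. van Erven, P. Gr\"unwald and W. Koolen, Follow the leader if you can, hedge if you must, \emph{J. Mach. Learn. Res.} 15, 2014.
\bibitem{sb} E. M. Saad and G. Blanchard, Constant regret for sequence prediction with limited advice, \emph{ALT}, 2023.
\bibitem{sam} P.-M. Samson, Concentration of measure inequalities for Markov chains and $\Phi$-mixing processes, \emph{Ann. Probab.} 28, 2000.
\bibitem{tsy} A. Tsybakov, Optimal rates of aggregation, \emph{COLT}, 2003.
\bibitem{vovk} V. Vovk, A game of prediction with expert advice, \emph{J. Comput. System Sci.} 56, 1998.
\bibitem{win} O. Wintenberger, Optimal learning with Bernstein Online Aggregation, \emph{Machine Learning} 106, 2017; arXiv:1404.1356.
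\end{thebibliography}

\end{document}
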